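# A Short Convergence Proof for Entropy-Like Proximal Point Methods in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In his analysis of the EM algorithm, Tseng studied an inexact entropy-like proximal point method for maximizing a continuously differentiable, possibly nonconcave function over an orthant. Assuming a bounded initial level set and tolerances tending to zero, he proved that every cluster point is stationary in dimension 1 and that some cluster point is stationary in dimension 2. We replace his case analysis by one short geometric argument. Under the same assumptions, it shows that every cluster point is stationary in both dimensions, and it also yields a stationary cluster point in dimension 3. An example with nonzero tolerances shows that neither conclusion extends to higher dimensions. A brief proof of Tseng's result on interior cluster points is included.

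**Key words.** Proximal point method, ϕ-divergence, nonconcave maximization, stationary point, EM algorithm.

## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin [7] is a proximal point method whose proximity term is a Kullback-Leibler distance [5, 13]. Starting from this fact, Tseng [13] analyzed an inexact proximal point method with entropy-like distances. Such distances are not differentiable on the boundary of the feasible set, and this is the chief difficulty in the analysis. Concave problems over an orthant had been treated earlier; see [9, 12]. For nonconcave problems with a bounded initial level set, Tseng's main result [13, Thm. 2] gives stationarity of every cluster point in dimension 1 and of at least one cluster point in dimension 2. His proof sorts cluster points by the face on which they lie and by the signs of the gradient. It then moves from one cluster point to another by tracing the iterates back to the last decrease of a coordinate. He left dimensions 3 and higher open.

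We know of no other proof of this theorem, and later results on boundary behavior have different hypotheses. Chrétien and Hero [6] study the Karush-Kuhn-Tucker conditions at boundary cluster points when each subproblem is solved to global optimality. Chen, Li and So [3] show that Bregman-type methods can remain arbitrarily long near nonstationary boundary points. Chen and So [4] prove convergence of bounded entropic gradient iterates under relative smoothness and a Kurdyka-Łojasiewicz type condition.

We recall the method in Section 2 and give a simpler proof of Tseng's theorem in Section 3 (see Thm. 1). The idea is that the objective values approach their limit *from below*. Near a nonstationary cluster point, projecting an iterate onto the boundary lowers the objective, so the projection cannot be a cluster point. In the plane, two such gaps in the cluster set fence the iterates in, and this gives a contradiction. The argument needs no auxiliary index sequences and no enumeration of faces or signs. Since it works at the given cluster point, it shows that *every* cluster point is stationary. It uses only calculus and compactness.

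The last two sections are not needed for this proof. In Section 4 we use the same argument in dimension 3 and give an example showing that the dimension bounds are sharp for the inexact method. In Section 5 we treat Tseng's other convergence result, on interior cluster points [13, Thm. 1].

Throughout, $\Re^m_+$ and $\Re^m_{++}$ are the sets of vectors in $\Re^m$ with nonnegative and with positive components, and $\|\cdot\|$ is the Euclidean norm. We write $\partial_i J$ for the $i$th partial derivative of $J$, $\nabla_1 D$ for the gradient of $D$ in its first argument, and $\mathrm{int}\,S$ for the interior of $S$. Results in [13] are numbered as in the report of August 2001.

## 2 The Inexact Proximal Point Method

The problem is

$$\max_{\phi\in\Phi} J(\phi), \tag{1}$$

where $\Phi\subseteq\Re^m$. The method uses a nonnegative proximity term $D$ and tolerances $\delta_k\ge0$ with $\delta_k\to0$. Given $\phi^k$, it accepts any $\phi^{k+1}\in\Phi$ at which the gradients below exist and

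$$\|\nabla J(\phi^{k+1})-\nabla_1D(\phi^{k+1},\phi^k)\|\le\delta_k,\qquad J(\phi^{k+1})-D(\phi^{k+1},\phi^k)\ge J(\phi^k). \tag{2}$$

Let $\Phi^0:=\{\phi\in\Phi: J(\phi)\ge J(\phi^0)\}$. In Sections 3 and 4 we make the assumptions of [13, Thm. 2]:

**B1:** $\Phi=\Re^m_+$.

**B2:** $J$ is continuously differentiable on an open set containing $\Phi$.

**B3:** $\phi^0\in\Re^m_{++}$, and $\Phi^0$ is bounded (hence compact).

In those sections $D$ is the ϕ-divergence

$$D(\phi,\theta):=\sum_{i=1}^m\psi\left(\frac{\phi_i}{\theta_i}\right)\theta_i,\qquad \psi\in\Psi. \tag{3}$$

Here $\Psi$ consists of the strictly convex, continuously differentiable $\psi:\Re_{++}\to\Re$ with $\psi(1)=\psi'(1)=0$ and $\psi'(t)\to-\infty$ as $t\to0^+$. Thus $\psi(t)>0$ for $t\ne1$, and $\psi'(t)$ has the sign of $t-1$. The $i$th component of $\nabla_1D(\phi,\theta)$ is $\psi'(\phi_i/\theta_i)$, so (2) requires $\phi^{k+1}\in\Re^m_{++}$.

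Under B1, a point $\theta\in\Phi$ is *stationary* for (1) if

$$\theta_i\,\partial_iJ(\theta)=0\quad\text{and}\quad\partial_iJ(\theta)\le0,\qquad i=1,...,m. \tag{4}$$

## 3 Convergence in Dimensions 1 and 2

Parts (a) and (b) below are those of [13, Thm. 2]. Part (c) contains parts (c) and (d) of that theorem and strengthens the latter.

**Theorem 1** *Assume B1–B3, let $D$ be given by (3), and let $\delta_k\to0$. Then the following hold for the method (2).*

**(a)** *For every $k$, the iterate $\phi^k$ is defined and lies in $\Phi^0\cap\Re^m_{++}$.*

**(b)** *$\{J(\phi^k)\}$ is nondecreasing, and $\partial_iJ(\phi^{k+1})-\psi'(\phi^{k+1}_i/\phi^k_i)\to0$ for $i=1,...,m$.*

**(c)** *If $m\le2$, then $\{\phi^k\}$ has a cluster point, and every cluster point is stationary.*

**Proof.** (a), (b). Choose $\tau\in(0,1)$ such that $\psi'(\tau)<\partial_iJ$ on the compact set $\Phi^0$ for all $i$. Given $\phi^k\in\Phi^0\cap\Re^m_{++}$, consider $F:=J-D(\cdot,\phi^k)$ on the closed set $C:=\{\phi:\phi\ge\tau\phi^k\}$. Every point of $C$ where $F\ge F(\phi^k)=J(\phi^k)$ lies in $\Phi^0$, so $F$ attains its maximum over $C$ at some $\bar\phi\in\Phi^0$. If $\bar\phi_i=\tau\phi^k_i$, then $\partial_iF(\bar\phi)=\partial_iJ(\bar\phi)-\psi'(\tau)>0$, contrary to maximality. Hence $\bar\phi\in\mathrm{int}\,C$ and $\nabla F(\bar\phi)=0$, so (2) has a solution. Any solution $\phi^{k+1}$ is positive and satisfies $J(\phi^{k+1})\ge J(\phi^k)$. This gives (a) by induction, and (b) is read off from (2).

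(c). We first record four facts that hold for every $m$. Let $\Omega$ be the set of cluster points, which is nonempty by (a). The values $J(\phi^k)$ increase to a finite limit $J^\infty$, so

$$J(\phi^k)\le J^\infty=J(\theta)\qquad\text{for all } k \text{ and all }\theta\in\Omega. \tag{5}$$

Given $\epsilon\in(0,1)$, let $c:=\epsilon/\min\{\psi(1-\epsilon),\psi(1+\epsilon)\}$. Convexity and $\psi(1)=0$ give $|t-1|\le\epsilon+c\,\psi(t)$ for all $t>0$. Hence $|\phi^{k+1}_i-\phi^k_i|\le\epsilon\phi^k_i+c\,D(\phi^{k+1},\phi^k)$. The last term tends to zero by (2), $\{\phi^k\}$ is bounded, and $\epsilon$ is arbitrary, so

$$\phi^{k+1}-\phi^k\to0. \tag{6}$$

If $\phi^{k+1}\to\theta$ along a subsequence and $\theta_i>0$, then $\phi^{k+1}_i/\phi^k_i\to1$ along it by (6). Thus (b) gives

$$\theta_i\,\partial_iJ(\theta)=0\qquad\text{for all } i \text{ and all }\theta\in\Omega. \tag{7}$$

Finally,

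$$\liminf_{k\to\infty}\partial_iJ(\phi^k)\le0\qquad\text{for all } i, \tag{8}$$

since otherwise (b) would make $\phi^k_i$ eventually increase to a positive limit, contradicting (7).

Now let $m\le2$ and suppose that $\theta\in\Omega$ is not stationary. By (7), we may number the coordinates so that $\partial_1J(\theta)>0$ and $\theta_1=0$. Choose $r,\gamma>0$ such that $\partial_1J\ge\gamma$ on $B:=\theta+[-r,r]^m$, and let $L:=\{\phi\in\Re^m:\phi_1=0\}$. By (7), $\Omega\cap B\subseteq L$.

If $\phi^k\in B$, its orthogonal projection $\hat\phi^k$ onto $L$ satisfies $J(\hat\phi^k)<J(\phi^k)\le J^\infty$, so $\hat\phi^k\notin\Omega$ by (5). Each point of $\Omega\cap\mathrm{int}\,B$ is a limit of such projections. Therefore

$$\text{every point of } L\cap\mathrm{int}\,B\text{ is a limit of points of } L\setminus\Omega. \tag{9}$$

For $m=1$ this is already a contradiction, since $L=\{\theta\}\subseteq\Omega$.

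For $m=2$, (9) provides points $(0,a),(0,b)\notin\Omega$ with $\theta_2-r<a<\theta_2<b<\theta_2+r$. The boundary of the rectangle $R:=(-r,r)\times(a,b)$ lies in $B$ and meets $L$ only at these two points, so it contains no cluster point. The iterates visit $R$ infinitely often because $\theta\in R$. If they also left $R$ infinitely often, then by (6) they would cluster on its boundary. Hence $\phi^k\in R\subseteq B$ for all large $k$, which contradicts (8). ■

Relation (7), and the growth of a coordinate whose partial derivative stays positive, also appear in Tseng's proof. The use of (6) to confine a sequence is classical; compare [11, Thm. 28.1]. The step that removes the case analysis is (9). In part (a), working on $C$ avoids the separate treatment of finite and infinite $\psi(0^+)$ in [13].

## 4 Further Results in Higher Dimensions

In dimension 3, the same argument shows that no cluster point can violate two of the inequalities in (4). This suffices to extend [13, Thm. 2(d)]. We use Ostrowski's theorem [11, Thm. 28.1]: a bounded sequence in $\Re^m$ satisfying (6) has a connected set of cluster points.

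**Theorem 2** *Under the assumptions of Thm. 1, if $m=3$, then some cluster point of $\{\phi^k\}$ is stationary.*

**Proof.** Relations (5)–(8) hold as before. The sets $A_i:=\{\theta\in\Omega:\partial_iJ(\theta)>0\}$ are open in $\Omega$. By (8) and the boundedness of $\{\phi^k\}$, none of them equals $\Omega$.

We claim that they are pairwise disjoint. Suppose, say, that $\theta\in A_1\cap A_2$. Choose $r,\gamma>0$ such that $\partial_1J\ge\gamma$ and $\partial_2J\ge\gamma$ on $B:=\theta+[-r,r]^3$, and let $L$ be the line $\phi_1=\phi_2=0$. By (7), $\Omega\cap B\subseteq L$. Projecting an iterate in $B$ onto $L$ strictly lowers $J$, so (9) follows from (5) as before. Choose $(0,0,a),(0,0,b)\notin\Omega$ with $\theta_3-r<a<\theta_3<b<\theta_3+r$. The box $(-r,r)^2\times(a,b)$ contains $\theta$ and has no cluster point on its boundary. By (6) it contains all but finitely many iterates, contradicting (8). This proves the claim.

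The connected set $\Omega$ cannot be covered by pairwise disjoint, proper, open subsets. Hence some $\theta\in\Omega$ lies in no $A_i$, and by (7) it is stationary. ■

The next example shows that Thm. 1(c) fails for $m\ge3$ and that Thm. 2 fails for $m\ge4$. Its iterates spiral toward a circle, as in the "Mexican hat" example of [1]. The idea of placing such a circle in the boundary of the orthant to obtain nonstationary cluster points is not ours. We recall it from work of Ding and Toh [8] on entropic mirror descent, which we have not been able to consult. The verification below does not depend on that work.

**Example 1** Let $m=4$ and $\psi(t)=t\ln t-t+1$, so that $\psi'(t)=\ln t$ and $\psi(t)\le(t-1)^2$. Write $\phi=(2+x,\,2+y,\,z_+,\,z_-)$ and define

$$g_\pm(x):=\tfrac14\pm x-x^2,\qquad J(\phi):=-(x^2+y^2-1)^2+\sum_\pm\left(g_\pm(x)z_\pm-z_\pm^2\right).$$

Since $g_\pm\le\frac12$, the upper level sets of $J$ in $\Re^4_+$ are bounded. For $k\ge1$, define $\phi^k\in\Re^4_{++}$ by

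$$(x^k,y^k):=\sqrt{1+k^{-1/8}}\,\left(\cos(k^{1/3}),\ \sin(k^{1/3})\right),\qquad z^k_\pm:=e^{G_\pm(k)},$$

where

$$G_\pm(s):=-\frac s4+3s^{2/3}\left(\pm\sin(s^{1/3})-\frac14\sin(2s^{1/3})\right).$$

Then $z^k_\pm=O(e^{-k/5})$. The first two coordinates of $\phi^k$ are at least $2-\sqrt2$ and change by $O(k^{-2/3})$ per step.

We check the first condition in (2). For $i=1,2$, both $\partial_iJ(\phi^{k+1})$ and $\ln(\phi_i^{k+1}/\phi_i^k)$ tend to zero. For the other two coordinates, differentiation gives $G_\pm'(s)=g_\pm(\cos(s^{1/3}))+O(s^{-1/3})$, so by the mean value theorem

$$\ln(z^{k+1}_\pm/z^k_\pm)=g_\pm(x^{k+1})+o(1)=\frac{\partial J}{\partial z_\pm}(\phi^{k+1})+o(1).$$

Thus the first condition holds for some $\delta_k\to0$.

For the second condition, note that $J(\phi^k)=-k^{-1/4}+O(e^{-k/5})$ and that the ratios $z^{k+1}_\pm/z^k_\pm$ are bounded. Using $\psi(t)\le(t-1)^2$, we obtain

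$$J(\phi^{k+1})-J(\phi^k)=\left(\tfrac14+o(1)\right)k^{-5/4},\qquad D(\phi^{k+1},\phi^k)=O(k^{-4/3}).$$

Hence the second condition holds for all large $k$. After discarding finitely many terms, we have a sequence generated by (2) under B1–B3.

Every cluster point has $x^2+y^2=1$ and $z_\pm=0$. At such a point

$$\max_\pm\frac{\partial J}{\partial z_\pm}=\tfrac14+|x|-x^2\ge\tfrac14,$$

so no cluster point is stationary. For $m>4$, add $-\sum_{i>4}(\phi_i-1)^2$ to $J$ and keep $\phi^k_i=1$ for $i>4$. For $m=3$, delete the variable $z_-$ and its terms. The angles $k^{1/3}$ tend to infinity with increments tending to zero, so $(x,y,z_+)=(1,0,0)$ is a cluster point. It is not stationary because $g_+(1)=\frac14$.

The example uses nonzero tolerances. It makes no claim about the method with $\delta_k=0$ for all $k$.

## 5 Interior Cluster Points

We now allow a general set $\Phi$ and a general $D:\Phi\times\Phi\to\Re_+$, as is needed for the EM algorithm. In place of B1–B3 we assume, as in [13, Thm. 1]:

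**A1:** $\nabla J$ exists and is continuous on $\Phi^0$, and $D$ and $\nabla_1D$ exist and are continuous on $\Phi^0\times\Phi^0$.

Gradients are meant in the ordinary two-sided sense, so A1 entails $\Phi^0\subseteq\mathrm{int}\,\Phi$.

Tseng's proof in this setting is already short, but it assumes (6), which then has to be verified by an identifiability argument or by direct calculation. For exact iterations, this step was avoided by Chrétien and Hero [6] and by Al Mohamad and Broniatowski [2, Prop. 4]. We follow [2], replacing their differentiation of the integral defining $D$ by the fact that a nonnegative function has zero gradient at its zeros. A similar use of a vanishing surrogate gap appears in [10].

**Theorem 3** *Assume A1, and let $\{\phi^k\}\subseteq\Phi$ satisfy (2) with $\delta_k\to0$. Then $\{J(\phi^k)\}$ is nondecreasing and $\phi^k\in\Phi^0$ for all $k$. If $\Phi^0$ is closed and $\{\phi^{k+1}-\phi^k\}$ is bounded, then $\nabla J$ vanishes at every cluster point of $\{\phi^k\}$.*

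**Proof.** The first assertion follows from (2) and $D\ge0$. Let $\theta$ be a cluster point. Along a subsequence, $(\phi^{k+1},\phi^k)$ converges to some $(\theta,\eta)\in\Phi^0\times\Phi^0$. Monotonicity gives $J(\theta)=J(\eta)$, so the second condition in (2) yields $D(\theta,\eta)=0$. Thus $\theta$ minimizes $D(\cdot,\eta)$, and $\nabla_1D(\theta,\eta)=0$. The first condition in (2) now gives $\nabla J(\theta)=0$. ■

The steps are bounded whenever they tend to zero, so Thm. 3 contains [13, Thm. 1]. They are also bounded whenever $\Phi^0$ is compact, and in that case no identifiability condition on $D$ is needed.

## References

[1] Absil, P.-A., Mahony, R., and Andrews, B., *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), 531–547.

[2] Al Mohamad, D. and Broniatowski, M., *A proximal point algorithm for minimum divergence estimators with application to mixture models*, arXiv:1603.07117, 2016.

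[3] Chen, H., Li, J., and So, A. M.-C., *Spurious stationarity and hardness results for Bregman proximal-type algorithms*, arXiv:2404.08073, 2024; revised 2026.

[4] Chen, H. and So, A. M.-C., *On the iterate convergence of Bregman projected gradient method*, arXiv:2608.05035, 2026.

[5] Chrétien, S. and Hero, A. O., *Kullback proximal algorithms for maximum likelihood estimation*, IEEE Trans. Inform. Theory, 46 (2000), 1800–1810.

[6] Chrétien, S. and Hero, A. O., *On EM algorithms and their proximal generalizations*, ESAIM Probab. Stat., 12 (2008), 308–326; arXiv:1201.5912.

[7] Dempster, A. P., Laird, N. M., and Rubin, D. B., *Maximum likelihood from incomplete data via the EM algorithm*, J. Royal Stat. Soc. B, 39 (1977), 1–38.

[8] Ding, K. and Toh, K.-C., *Non-KKT accumulation in entropic mirror descent*, preprint, 2026 (cited from memory; details unverified).

[9] Iusem, A. N. and Teboulle, M., *Convergence rate analysis of nonquadratic proximal methods for convex and linear programming*, Math. Oper. Res., 20 (1995), 657–677.

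[10] Mairal, J., *Incremental majorization-minimization optimization with application to large-scale machine learning*, SIAM J. Optim., 25 (2015), 829–855.

[11] Ostrowski, A. M., *Solution of Equations and Systems of Equations*, 2nd edition, Academic Press, New York, 1966.

[12] Teboulle, M., *Convergence of proximal-like algorithms*, SIAM J. Optim., 7 (1997), 1069–1083.

[13] Tseng, P., *An analysis of the EM algorithm and entropy-like proximal point methods*, Report, Department of Mathematics, University of Washington, Seattle, August 2001; Math. Oper. Res., 29 (2004), 27–44.
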